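# Beyond the Marginal Distributions: Randomization Inference, Effects That Cancel, and Optimal Tests of Bounded Null Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment is usually thought to reveal individual effects only through the two marginal distributions of the potential outcomes. We show that randomization inference can do more. We give a rank test of the bounded null that no unit has a positive effect. It is valid for every finite population, yet its power tends to one against treatments that leave the distribution of outcomes exactly unchanged. The test is rate optimal. If the marginals of $n$ units are within Cramér–von Mises distance $\delta\in[n^{-1},n^{-1/2}]$, the smallest uniformly detectable average percentile gain has order $\max\{(n\delta^2)^{1/3},n^{-1/6}\}$. We obtain positive confidence bounds for the share of units that benefit, even where the sharp bound from the marginals is zero. Under complete randomization, no symmetric effect-increasing test can do this. When units are drawn independently, however, an effect-increasing test is exactly most powerful, for every design and sample size and for a general class of unit-level hypotheses.

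## 1 Motivation

Caughey, Dafoe and Miratrix (2017), henceforth CDM, showed that Fisher's randomization test has a broader justification than the sharp null. Call a statistic *effect-increasing* if it weakly rises when treated outcomes rise or control outcomes fall. With such a statistic, the test is valid under the *bounded null* that no unit has a positive effect. A rejection shows that someone gained, and this can happen even when the average effect is negative.

How far can this go? Suppose that the treatment changes no quantile of the outcome and only rearranges the outcomes among the units. Many units may gain and many may lose, but the two marginal distributions are the same as if nothing had happened. Even an analyst who knew both distributions exactly could not infer from them that anyone had gained.

Our main result is that a single randomized experiment can establish that someone gained. The test assumes nothing about the potential outcomes. It combines the Wilcoxon rank sum with a count of runs in subsets of the data, and it rejects when the treated and control outcomes are more evenly interleaved than the bounded null can explain.

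We also determine the limits of this phenomenon, with upper and lower bounds that match up to constants. If a rearrangement raises some units by a fixed number of percentiles, then on the order of $n^{5/6}$ such units are necessary and sufficient for uniform detection. Detection remains possible when the marginals differ by much less than $n^{-1/2}$, and it breaks down at that order.

Our second result identifies what effect-increasing tests do achieve. Against any alternative in which the units are drawn independently, an effect-increasing randomization test on suitably scored outcomes is the most powerful of all valid tests.

We first review existing perspectives and give the intuition for the test. We then state the detection boundary, derive confidence intervals, and turn to effect-increasing statistics. Proofs are in the Appendix.

## 2 Current Perspectives on Individual Effects

The sampling-based literature describes what can be learned about individual effects by the set of joint distributions compatible with the two marginals (Makarov 1982; Fan and Park 2010). When the marginals coincide, this set contains the distribution with no effects.

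The design-based literature has extended CDM's argument in several directions. Caughey, Dafoe, Li and Miratrix (2023) and Du and Li (2026) treat quantiles of the individual effects. Kim, Su, Bowers and Li (2026) combine rank statistics to gain power. Bugni, Canay and Kim (2026) prove that permutation tests are valid for general restrictions on pairs of outcomes. These procedures look for a difference between the arms that the null cannot explain.

It is known that the randomization distribution in a finite population depends on more than the marginals. Effect heterogeneity lowers the variance in Neyman's (1923) formula. For binary outcomes it enters the likelihood (Copas 1973; Ding and Miratrix 2019), which Christy and Kowalski (2024) use to estimate the number of defiers. The work closest to ours is Chen, Roth and Spiess (2026). For binary outcomes, they show that tests of monotonicity can have some power, but that this power is severely limited. We show that many-valued outcomes permit one test to be uniformly consistent over a nonparametric class of populations.

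Our statistic draws on the runs test of Wald and Wolfowitz (1940) and on quadratic statistics for comparing histograms (e.g., Chan, Diakonikolas, Valiant and Valiant 2014). Those tests reject when two samples are too different, and we use the opposite tail. The antecedents of our second result are discussed in Section 6.

## 3 Intuition for Detecting Effects That Cancel

Suppose that each unit is assigned by a fair coin. Divide the outcome axis into consecutively numbered bins, and let $D_k$ be the number of treated units minus the number of controls observed in bin $k$.

A unit with both potential outcomes in the same bin adds variance 1 to that bin's $D_k$. A unit whose potential outcomes lie in different bins adds variance $1/4$ to each, or $1/2$ in all. Thus every such *mover* adds $1/2$ to the expectation of $n-\sum_kD_k^2$. A difference between the marginals lowers this expectation by $\sum_k(\mathbb ED_k)^2$. Unusually good balance is therefore evidence that units have moved.

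This does not yet contradict the bounded null, because every mover might have moved down. Downward moves, however, also lower a rank sum. So we add the sum of the treated units' bin numbers minus the sum of the controls' bin numbers. Table 1 gives each unit's contribution to the expectation of the combined statistic.

| Change in bin caused by treatment | $-2$ | $-1$ | $0$ | $+1$ | $+2$ |
|---|---|---|---|---|---|
| Rank-sum term | $-1$ | $-1/2$ | $0$ | $1/2$ | $1$ |
| Balance term | $1/2$ | $1/2$ | $0$ | $1/2$ | $1/2$ |
| Total | $-1/2$ | $0$ | $0$ | $1$ | $3/2$ |

*Table 1: Contributions of one unit, before subtracting $\sum_k(\mathbb ED_k)^2$.*

Under the bounded null, no unit contributes a positive amount. Under a rearrangement, the rank-sum contributions cancel and every $\mathbb ED_k$ is zero, so the expectation is half the number of movers. For example, let treatment reverse the order of 16 units that fill four bins equally. The expectation is then 8, while under the bounded null it is at most 0.

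With $K$ bins of equal size, the balance term has noise of order $n/\sqrt K$ and the rank-sum term has noise of order $K\sqrt n$. With two bins, the noise is as large as the signal. With $K=n^{1/3}$ bins, it falls to $n^{5/6}$.

## 4 Formal Exposition of the Detection Boundary

There are $n\ge16$ units. The *schedule* of real potential outcomes $Y_i(0),Y_i(1)$ is fixed. We observe the assignment $W\in\{0,1\}^n$ and the outcomes $Y_i=Y_i(W_i)$, and we write $\varepsilon_i=2W_i-1$. Except in Theorem 2, the design is one of the following:

- *Bernoulli*: the $W_i$ are independent fair coins.
- *Completely randomized*: $n$ is even and a uniformly chosen half of the units is treated.

The bounded null is
$$\mathrm H_{\le}:\quad Y_i(1)\le Y_i(0)\quad\text{for all }i.$$
Other bounds are tested by subtracting them from the treated outcomes, and harm is detected by changing signs. A test, possibly randomized, is *valid at level $\alpha$* if it rejects with probability at most $\alpha$ under every schedule in the null.

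We break ties between units by index. Equivalently, we add $i$ times a sufficiently small positive number to both potential outcomes of unit $i$. This changes no effect and ensures that different units share no value. The next two definitions refer to the schedule with ties broken.

**Definition: Percentile Gain and Marginal Distance.** Let $F_w$ be the empirical distribution function of $Y_1(w),\dots,Y_n(w)$. Let $H=(F_0+F_1)/2$ and $g_i=H(Y_i(1))-H(Y_i(0))$. Define
$$\Gamma=\frac1n\sum_i\max(g_i,0),\qquad \Delta=\Big\{\int(F_1-F_0)^2\,dH\Big\}^{1/2}.$$

The bounded null holds if and only if $\Gamma=0$. We call a schedule a *rearrangement* if the original $Y_i(0)$ are distinct and the $Y_i(1)$ are a permutation of them. Every rearrangement has $\Delta\le1/n$.

**Definition: The Subset-Runs Statistic.** Let $R_i$ be the rank of $Y_i$ among the observed outcomes. For an integer $1\le K\le\sqrt n$, define
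$$
U_K=\frac1n\left[a_K\sum_i\varepsilon_i\Big(R_i-\frac{n+1}2\Big)-\binom nK^{-1}\sum_{i\ne j}\varepsilon_i\varepsilon_j\binom{n-1-|R_i-R_j|}{K}\right],
$$
where $a_K=K(n-K)/\{n(n-1)\}$. Also let $\sigma_K=3K/\sqrt n+28/\sqrt K$.

The first sum is Wilcoxon's. The last binomial coefficient counts the subsets of size $K+2$ in which units $i$ and $j$ have adjacent outcomes. Hence the second term, with its minus sign, increases with the total number of runs of treatment labels over all such subsets. Stephenson's statistic, which CDM recommend, also sums over subsets, but it records only whether the largest outcome is treated.

**Theorem 1.** *Let $\alpha,\beta\in(0,1)$ and $n^{-1}\le\delta\le n^{-1/2}$, and put*
$$r=\max\{(n\delta^2)^{1/3},\ n^{-1/6}\}.$$
*The following hold under either design.*

*(a) For every $K$, the test that rejects when $U_K>\sigma_K/\alpha$ is valid for $\mathrm H_\le$ at level $\alpha$.*

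*(b) With $K=\lceil r^{-2}\rceil$, this test has power at least $1-\beta$ at every schedule with $\Delta\le\delta$ and $\Gamma\ge240(\alpha^{-1}+\beta^{-1})\,r$.*

*(c) There are $c>0$ and $n_0$, depending only on $\beta$, such that for $n\ge n_0$ every valid level-$\alpha$ test has power at most $\alpha+\beta$ at some schedule with $\Delta\le\delta$ and $\Gamma\ge cr$. If $\delta\le n^{-3/4}$, this schedule can be taken to be a rearrangement.*

Thus $n^{-1/6}$ is the exact detection rate for rearrangements. For $\delta\ge n^{-1/2}$, part (c) shows that a gain of constant size can go undetected.

The test does not depend on ties between the arms. For a permutation $\pi$, the schedule $Y_i(0)=i$, $Y_i(1)=\pi(i)-\tfrac12$ has no ties, and every quantile of the outcome falls under treatment. It has $\Delta\le1/n$, so part (b) applies.

Parts (a) and (b) follow from the next lemma, which is proved in Appendix A.1. Part (c) is proved in Appendices A.2 and A.3.

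**Lemma 1.** *For every schedule there are nonnegative random variables $E_1,E_2$ such that*
$$\Gamma/4-E_2\ \le\ U_K\ \le\ 2K\Gamma+E_1$$
*and $\mathbb EE_1\le\sigma_K$. If $\kappa=\max(n\Delta^2,n^{-1/2})\le1$, then also $\mathbb EE_2\le15K\kappa+28/\sqrt K$.*

Part (a) is Markov's inequality for $E_1$. In part (b), we have $K\le\sqrt n$, $r^{-2}\le K\le2r^{-2}$ and $\kappa\le r^3$. Hence $\sigma_K\le34r$ and $\mathbb EE_2\le58r$. With probability at least $1-\beta$, therefore, $U_K\ge\Gamma/4-58r/\beta>\sigma_K/\alpha$.

## 5 Confidence Intervals for the Share of Positive Effects

Both the share of units with positive effects and the largest percentile gain are at least $\Gamma$. Lemma 1 gives a lower confidence bound for them that requires no choice of $K$ or $\delta$. For $n\ge256$, let
$$L=\max_{j\ge1:\ 16^j\le\sqrt n}\ \frac{U_{16^j}-2^j\sigma_{16^j}/\alpha}{2\cdot16^j}.$$

**Proposition 1.** *For every schedule, $\Pr(L\le\Gamma)\ge1-\alpha$. Along any sequence of schedules with $\Gamma\ge\gamma>0$ and $n\Delta^2\to0$, we have $\Pr(L>0)\to1$. Moreover, for each $\beta>0$ there is $c=c(\alpha,\beta,\gamma)>0$ such that $\liminf\Pr(L\ge c)\ge1-\beta$.*

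*Proof.* By Lemma 1, the $j$th term exceeds $\Gamma$ with probability at most $\alpha2^{-j}$. Summing over $j$ gives coverage. Now fix $j$ so large that $28\cdot4^{-j}(2^j/\alpha+1/\beta)\le\gamma/8$. Since $\kappa\to0$, the numerator of the $j$th term is at least $\gamma/8-o(1)$ with probability at least $1-\beta$. This proves the last claim, and the second follows because $\beta$ is arbitrary. ∎

For a rearrangement, the sharp lower bound that the marginals place on the share of positive effects is zero. The confidence bound $L$ exceeds it by an amount that does not vanish as $n$ grows.

## 6 Effect-Increasing Test Statistics

### 6.1 What they cannot detect

Call a statistic *symmetric* if it is unchanged when the units are relabeled. The difference of means and the one-sided Kolmogorov–Smirnov statistic are symmetric and effect-increasing. So are the Wilcoxon and Stephenson sums when tied scores are averaged.

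**Proposition 2.** *Consider the completely randomized design. For each $\beta>0$ there is $\gamma>0$ with the following property. For all large $n$ there is a rearrangement with $\Gamma\ge\gamma$ at which every level-$\alpha$ randomization test with a symmetric effect-increasing statistic has power at most $\alpha+\beta$.*

The proof is in Appendix A.4. At these same schedules, the power of the test in Theorem 1, with $\delta=1/n$, tends to one.

### 6.2 Where they are exactly optimal

Now measure power by averaging over schedules whose units are drawn independently. Let $Q_{i0}$ and $Q_{i1}$ be the laws of $Y_i(0)$ and $Y_i(1)$ under this alternative. They are arbitrary and may depend on the covariates of unit $i$. Validity is still required at every fixed null schedule.

Here we can treat more general hypotheses. Let outcomes lie in a Polish space $\mathcal Y$.

**Definition: Unit-Level Hypothesis.** A unit-level hypothesis states that $(Y_i(0),Y_i(1))\in\mathcal R_i$ for all $i$, where each $\mathcal R_i\subseteq\mathcal Y^2$ is closed and contains the diagonal.

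Examples include the bounded null, a bound on the absolute effects, and the hypothesis that no unit is harmed on any of several outcomes. Another is the combination of monotonicity and exclusion for a binary instrument, where the outcome is the pair of treatment received and response.

**Definition: Optimal Scores.** A pair of bounded Borel functions $(s_0,s_1)$ is *admissible* for $\mathcal R$ if $s_1(y_1)\le s_0(y_0)$ for all $(y_0,y_1)\in\mathcal R$. *Optimal scores* are an admissible pair with values in $[0,1]$ that minimizes
$$J(s_0,s_1)=\int s_0^2\,dQ_0+\int(1-s_1)^2\,dQ_1 .$$

Let $(s_{i0},s_{i1})$ be optimal scores for unit $i$, and let $S_i=s_{iW_i}(Y_i)$. Define
$$T(w,S)=\prod_iS_i^{w_i}(1-S_i)^{1-w_i},$$
with $0^0=1$. This statistic is effect-increasing in $S$. Let $W^*$ be a fresh draw from the design and let $u$ be an independent uniform variable. Holding the data fixed, set
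$$p=(1-u)\Pr\{T(W^*,S)>T(W,S)\}+u\Pr\{T(W^*,S)\ge T(W,S)\}.$$

**Theorem 2.** *Consider any assignment distribution, sample size, level $\alpha\in(0,1)$ and unit-level hypothesis, and any alternative with independent units. Optimal scores exist, and the test that rejects when $p\le\alpha$ is valid. No valid level-$\alpha$ test has greater power against the alternative.*

The proof is in Appendix A.5. Thus the best test of any unit-level hypothesis is CDM's test of a bounded null, applied to scored outcomes.

For $\mathrm H_\le$, replacing both scores by $s(y)=\sup_{x\le y}s_1(x)$ does not increase $J$. So we may use one nondecreasing score: the isotonic regression of treatment on outcome in an equal mixture of $Q_0$ and $Q_1$. When the units are identically distributed and $0<s<1$, the test ranks assignments by $\sum_iw_i\operatorname{logit}s(Y_i)$. Under complete randomization, a normal shift gives the difference of means.

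For the sharp null, Theorem 2 reduces to the argument of Lehmann and Stein (1949). The least favorable distribution in its proof is in the spirit of Huber and Strassen (1973), whose theory Kaido and Zhang (2019) apply to incomplete models. For finite outcome spaces, the scores correspond to the density decomposition of a bipartite graph, which Chan and Xue (2024) use to minimize divergences. Theorem 2 adds exact optimality among tests that are valid for every finite population.

## 7 Practical and Theoretical Relevance

The two theorems separate two questions. An analyst who regards the units as independent draws, and who has an alternative in mind, loses nothing by using an effect-increasing test. Theorem 2 says which one to use, and its power depends only on the marginal laws.

An analyst who asks about the particular units in the experiment can sometimes learn more. A treatment might, for instance, replace one fixed ranking of a population with another, each unit's outcome being its position in the ranking assigned to it. Theorem 1 shows that an experiment can refute the claim that such a treatment harms no one. The analyst need not know that the marginals agree, since their agreement affects only power.

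This does not contradict the sharpness of the marginal bounds under sampling. Independent sampling with heterogeneous effects typically produces empirical marginals at least order $n^{-1/2}$ apart, which is where Theorem 1 places the boundary. The populations it covers are therefore atypical of independent samples. Its constants are also crude, and the stated critical values require extremely large experiments. We have determined the optimal rate but have not provided a calibration for routine use.

## 8 Conclusion

Randomization alone can reveal positive effects when the marginal distributions give no sign of them. A rank statistic does so at the best possible rate, with finite-sample validity, and it bounds the share of units that gain. Symmetric effect-increasing tests miss this information, although effect-increasing tests are exactly optimal against alternatives with independent units.

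## A Supplementary Appendix

We use the following comparison of the two designs. Under complete randomization, any set $I$ of at most $3n/4$ units satisfies
$$\Pr(W_I=w)\le3\cdot2^{-|I|}\quad\text{for all }w.\tag{1}$$
This follows from $\binom mk\le2^m/\sqrt m$, with $m=n-|I|$, and $\binom n{n/2}\ge2^n/\sqrt{2n}$.

### A.1 Proof of Validity and Power (Lemma 1)

**Random bins.** Independently of $W$, draw a set $\mathcal M$ of $K$ *markers* uniformly without replacement from the units. Their observed outcomes $t_1<\dots<t_K$ cut the line into bins $0,\dots,K$. For $i\notin\mathcal M$, let $c_i(w)$ be the bin of $Y_i(w)$. Put $C_i=c_i(W_i)$ and $d_i=c_i(1)-c_i(0)$. Sums involving these quantities run over non-markers. Define
$$V=\sum_i\varepsilon_i(C_i-K/2)-\sum_{i\ne j}\varepsilon_i\varepsilon_j\mathbf 1\{C_i=C_j\}.$$

For $i\ne j$, we have $\Pr(i\notin\mathcal M,\ j\in\mathcal M)=a_K$. Also, $i$ and $j$ are non-markers in the same bin exactly when $\mathcal M$ avoids the $|R_i-R_j|+1$ ranks from $R_i$ to $R_j$. Hence $\mathbb E(V\mid W)=nU_K$.

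**Decomposition.** Let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$, and put
$$m_i=\tfrac12(e_{c_i(1)}-e_{c_i(0)}),\qquad v_i=\tfrac12(e_{c_i(1)}+e_{c_i(0)}),\qquad b_i=\tfrac12\{c_i(1)+c_i(0)-K\}.$$
These quantities and $\mu=\sum_im_i$ depend only on $\mathcal G=(\mathcal M,W_{\mathcal M})$. We have
$$\varepsilon_ie_{C_i}=m_i+\varepsilon_iv_i,\qquad \varepsilon_i(C_i-K/2)=d_i/2+\varepsilon_ib_i,$$
together with $\langle m_i,v_i\rangle=0$ and $\|m_i\|^2=\frac12\mathbf 1\{d_i\ne0\}$. Expanding $V$ gives
$$V=A+Z-\|\mu\|^2-2\|\mu\|\xi,$$
where
$$A=\tfrac12\sum_i\big(d_i+\mathbf 1\{d_i\ne0\}\big),\qquad Z=\sum_i\varepsilon_ib_i-\sum_{i\ne j}\varepsilon_i\varepsilon_j\langle v_i,v_j\rangle,$$
and $\xi=\sum_i\varepsilon_i\langle v_i,\mu\rangle/\|\mu\|$, with $\xi=0$ if $\mu=0$. It follows that
$$A-|Z|-\xi^2-2\|\mu\|^2\ \le\ V\ \le\ A+|Z|+\xi^2.\tag{2}$$

**The noise terms.** First consider the Bernoulli design, and let $B=\sum_{i,j}\langle v_i,v_j\rangle$. For $i\ne j$, $\langle v_i,v_j\rangle=\Pr(C_i=C_j\mid\mathcal G)$. Given $W$, two randomly chosen non-markers share a bin when they are adjacent among the $K+2$ chosen units, which has probability $2/(K+2)$. Therefore
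$$\mathbb EB\le(n-K)+\frac{2(n-K)(n-K-1)}{K+2}\le\frac{2n^2}K .$$

All entries of the Gram matrix of the $v_i$ lie in $[0,1]$. So its squared Frobenius norm is at most $B$, and its largest eigenvalue is at most $\sqrt B$. Given $\mathcal G$, the remaining signs are independent, and $|b_i|\le K/2$. Hence
$$\mathbb EZ^2\le nK^2/4+4n^2/K,\qquad\mathbb E\xi^2\le n\sqrt{2/K}.\tag{3}$$

For complete randomization, fix $\mathcal M$ and split the non-markers into four groups of nearly equal size. Then $Z$ is a sum of ten pieces, one for each group and one for each pair of groups, and $\xi$ is a sum of four pieces. Under the Bernoulli design, the pieces of each sum are orthogonal. Each piece depends on the assignments of the markers and of at most two groups. These number at most $3n/4$, because $n\ge2K+6$. By (1) and Cauchy–Schwarz, (3) holds with extra factors of 30 and 12 respectively.

In both designs, then,
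$$\mathbb E(|Z|+\xi^2)\le\sqrt{30}\Big(\frac{K\sqrt n}2+\frac{2n}{\sqrt K}\Big)+\frac{12\sqrt2\,n}{\sqrt K}\le n\sigma_K.$$
Set $E_1=n^{-1}\mathbb E(|Z|+\xi^2\mid W)$.

**The upper bound.** For each unit $i$, let $M_i$ count the other units whose observed outcomes lie between $Y_i(0)$ and $Y_i(1)$. Each potential outcome has $H$-mass at least $1/(2n)$, so $M_i\le2n|g_i|$. Moreover,
$$\mathbb E\big(|d_i|\,\mathbf 1\{i\notin\mathcal M\}\mid W\big)=a_KM_i,\qquad a_K\le K/n.$$
Since $A\le\sum_i\max(d_i,0)$, we obtain $\mathbb E(A\mid W)\le2Kn\Gamma$. By (2), $U_K\le2K\Gamma+E_1$.

**The lower bound.** Let $M^+$ and $M^-$ be the sums of $M_i$ over units with $g_i>0$ and $g_i<0$. A non-marker $i$ has $d_i\ne0$ whenever the first marker drawn is among the units counted by $M_i$. So
$$\Pr(i\notin\mathcal M,\ d_i\ne0\mid W)\ge\frac{M_i}n\cdot\frac{n-K}{n-1}\ge\frac{M_i}{2n},$$
and hence $\mathbb E(A\mid W)\ge\frac12a_K(M^+-M^-)+M^+/(4n)$. By (2), $U_K\ge\Gamma/4-E_2$, where
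$$E_2=\frac{K|M^+-M^-|}{2n^2}+\frac{|M^+-n^2\Gamma|}{4n^2}+\frac2n\mathbb E(\|\mu\|^2\mid W)+E_1.\tag{4}$$

If $g_i\ne0$, then $\mathbb EM_i=n|g_i|-\frac12$. Each of $M^\pm$ has the form $\sum_jf_j(W_j)$ with $0\le f_j\le n$, so its variance is at most $n^3$ in either design. Writing $\Gamma^-=n^{-1}\sum_i\max(-g_i,0)$, we get
$$\mathbb E|M^+-n^2\Gamma|\le2n^{3/2},\qquad\mathbb E|M^--n^2\Gamma^-|\le2n^{3/2}.$$
The function $G=F_1-F_0$ has jumps of size at most $1/n$. Integration by parts gives
$$|\Gamma-\Gamma^-|=\Big|\int H\,dG\Big|=\Big|\int G(t-)\,dH(t)\Big|\le\Delta+1/n.$$
If $\kappa\le1$, then $\Delta\le n^{-1/2}\le\kappa$. So the first two terms of (4) have expectations at most $3K\kappa$ and $\kappa/2$.

Finally, put $t_0=-\infty$ and $t_{K+1}=\infty$. The vector $2\mu$ has coordinates $n\{G(t_{k+1})-G(t_k)\}$, apart from the markers' own contribution, which has norm at most $2K$. Hence
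$$\|\mu\|^2\le2n^2\sum_{k=1}^KG(t_k)^2+2K^2.$$
The observed outcome of a randomly chosen unit has law $H$, so $\mathbb E\sum_kG(t_k)^2=K\Delta^2$. The third term of (4) thus has expectation at most $4Kn\Delta^2+4K^2/n\le8K\kappa$. Adding $\sigma_K\le3K\kappa+28/\sqrt K$ completes the proof. ∎

### A.2 Proof of the Lower Bound for $\delta\ge n^{-3/4}$

Here and in A.3 we use the standard comparison of two priors on schedules. The first prior is supported on $\mathrm H_\le$. The second gives probability at least $1-\beta/2$ to the class in Theorem 1(c). If the resulting laws of the data are within total variation $\beta/2$, then every valid test has power at most $\alpha+\beta$ at some schedule in that class.

**The priors.** Here $r^3=n\delta^2\ge n^{-1/2}$. Assume $\sqrt n\ge40/\beta$, and set
$$N=\lceil2r^{-2}\rceil,\qquad\ell=\lfloor n/N\rfloor,\qquad m=\lfloor\beta nr^3/40\rfloor,\qquad\eta=2m/\ell.$$
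Then $N\le3r^{-2}$, $\ell\ge n/(2N)$, $m\ge\beta nr^3/80$, $\eta\le0.3\beta r$ and $N\eta^2\le0.27\beta^2$.

Form $N$ blocks of $\ell$ units. Any remaining units are unaffected and have distinct outcomes above $N$. Block $b$ uses the intervals $I_b^-=(-b,1-b)$ and $I_b^+=(b-1,b)$.

Under the first prior, each unit in block $b$ is unaffected, with an independent outcome uniform on $I_b^-\cup I_b^+$. Under the second, $m$ randomly chosen units in each block move from $I_b^-$ to $I_b^+$, and $m$ other randomly chosen units move the opposite way. The movers' potential outcomes are independent and uniform on the relevant intervals. The other units are as before.

**Distance between the data laws.** Fix $W$ and a block. Under both priors, the $|Y_i|$ are independent uniforms and are independent of the signs $z_i=\varepsilon_i\operatorname{sign}(Y_i)$. Under the first prior, the $z_i$ are independent fair signs.

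Let $\omega_i$ be $1$, $-1$ or $0$ as unit $i$ moves up, moves down or stays. The likelihood ratio of the second prior is $\mathbb E_\omega\prod_i(1+\omega_iz_i)$. We have $\prod_i(1+t\omega_i)=(1-t^2)^m$. By exchangeability, $\mathbb E\prod_{i\in I}\omega_i$ is therefore zero for odd $|I|$, and it equals $(-1)^j\binom mj/\binom\ell{2j}$ for $|I|=2j$. The second moment of the likelihood ratio is
$$\sum_{j=0}^m\frac{\binom mj^2}{\binom\ell{2j}}\le\sum_{j=0}^m\frac{\binom{2m}{2j}}{\binom\ell{2j}}\le\frac1{1-\eta^2}.$$
Given $W$, the blocks are independent. So the $\chi^2$ divergence is at most $(1-N\eta^2)^{-1}-1\le\beta^2$, and the total variation distance is at most $\beta/2$.

**Membership in the class.** An upward mover in block $b$ passes all units in the earlier blocks. Thus
$$\Gamma\ge\frac{m\ell N(N-1)}{2n^2}\ge\frac{mN}{8n}\ge\frac{\beta r}{320}.$$
Within each interval, $nG$ is the difference between the counting functions of two independent samples of $m$ uniforms. Its mean square is $m/3$ at the outcome of an unaffected unit and $m/3+1/6$ at a potential outcome of a mover. Hence $\mathbb E\Delta^2\le m/(2n^2)$, and Markov's inequality gives $\Pr(\Delta>\delta)\le\beta/80$. ∎

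### A.3 Proof of the Lower Bound for Rearrangements

We show that many small negative effects can imitate a rearrangement. This requires a lemma on counts.

**Lemma 2.** *Let $P$ be the law of a vector $N$ of finitely many independent Poisson variables with mean $\lambda$. Let $Q$ be a law on count vectors with*
$$\mathbb E_Q\prod_a(1+x_a)^{N_a}=\exp\Big(\lambda\sum_ax_a+b^\top x+x^\top Mx\Big),$$
*where $M$ is real and symmetric and $\|M\|_F\le\lambda/4$. Then*
$$1+\chi^2(Q,P)\le\exp\big(2\|b\|^2/\lambda+4\|M\|_F^2/\lambda^2\big).$$

*Proof.* Using multi-indices, expand
$$f_x(N)=\prod_a(1+x_a)^{N_a}e^{-\lambda x_a}=\sum_k\psi_k(N)x^k.$$
Since $\mathbb E_Pf_xf_y=e^{\lambda x^\top y}$, the Charlier polynomials $\psi_k$ are orthogonal, with $\mathbb E_P\psi_k^2=\lambda^{|k|}/k!$.

Write $\Phi(x)=\exp(b^\top x+x^\top Mx)=\sum_k\phi_kx^k$. For a standard complex Gaussian vector $\zeta$, the monomials $\zeta^k$ are orthogonal with squared norm $k!$. Let $\lambda\nu_a$ be the eigenvalues of $M$, and let $\tilde b$ be $b$ in an orthonormal eigenbasis. Gaussian integration gives
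$$\sum_k\frac{\phi_k^2\,k!}{\lambda^{|k|}}=\mathbb E\big|\Phi(\zeta/\sqrt\lambda)\big|^2=\prod_a(1-4\nu_a^2)^{-1/2}\exp\Big\{\frac{\tilde b_a^2}{\lambda(1-2\nu_a)}\Big\}.$$
Since $|\nu_a|\le1/4$, this is at most the claimed bound.

Therefore $\Psi=\sum_k\phi_kk!\lambda^{-|k|}\psi_k$ lies in $L^2(P)$, and its squared norm is the displayed sum. It satisfies $\mathbb E_P\Psi f_x=\Phi(x)$. So $\Psi\,dP$ and $Q$ have the same generating function, and $\Psi=dQ/dP$. ∎

**The priors.** Fix a small $\theta>0$ and let $n\to\infty$. Put $K=\lfloor n^{1/3}\rfloor$ and $\lambda=\theta n^{2/3}$. For $0\le k\le K$, let $I_k=(2k,2k+1)$ and
$$\rho_k=\theta^2\sqrt n\,\min(k,K-k)/K.$$
Set $\rho_k=0$ for other $k$, and let $\rho=\sum_k\rho_k\sim\theta^2n^{5/6}/4$. We describe a unit by $(Y(0),Y(1))$. All draws below are independent.

- *First prior.* For each $k$, create a Poisson$(4\rho_k)$ number of pairs of units $(a,s),(s,a')$, where $a,s,a'$ are uniform on $I_{k+1},I_k,I_{k-1}$. Add a Poisson$(2\lambda-6\rho_k)$ number of unaffected units, uniform on $I_k$.
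- *Second prior.* Create a Poisson$(2\rho)$ number of pairs of units $(s',s),(s,s')$, where $s$ and $s'$ each have density $\rho_k/\rho$ on $I_k$. For each $k$, add a Poisson$(2\lambda-2\rho_k)$ number of unaffected units, uniform on $I_k$.

Call these units *active*. Under either prior they number at most $3\theta n$ with probability tending to one. When they do not, use any fixed schedule without effects. Otherwise, bring the total to $n$ with unaffected units drawn uniformly from the gap just below $I_{\lceil K/2\rceil}$. Label all units in uniformly random order.

The first prior satisfies $\mathrm H_\le$, and the second produces rearrangements. Under the second, the number of pairs that straddle the filled gap is Poisson with mean asymptotic to $\rho$. Each such pair contains a unit with $g_i\ge1-3\theta\ge1/2$. So $\Gamma\ge\theta^2n^{-1/6}/20$ with probability tending to one.

**Reduction to counts.** Given the multiset of treatments and observed outcomes of the active units, the full data have the same conditional law under both priors. It suffices to compare these multisets.

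We may also suppose that the active units are assigned by independent fair coins. Under complete randomization this costs $O(\theta)$ in total variation, because $j$ draws with and without replacement from a two-color urn of size $n$ are within distance $4j/n$ (Diaconis and Freedman 1980). Ignoring the cap of $3\theta n$ costs $o(1)$.

Now split the pairs according to their assignments, which gives independent Poisson processes. A pair produces a tie between a treated and a control outcome with probability $1/4$ under the first prior and $1/2$ under the second. Under both priors, the ties form a Poisson process with intensity $\rho_k$ on $I_k$, independent of the untied observations. Given their counts in each interval and arm, the untied observations are independent and uniform. So only these counts can distinguish the priors.

**Comparison of the counts.** Use variables $x_k$ and $y_k$ for the untied treated and control counts in $I_k$. Under the first prior, the logarithm of the generating function in Lemma 2 is $\lambda\sum_k(x_k+y_k)$ plus
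$$2\sum_k\big\{(\rho_{k+1}-\rho_k)x_k+(\rho_{k-1}-\rho_k)y_k\big\}+\sum_k\rho_k(x_kx_{k-1}+y_{k+1}y_k+y_{k+1}x_{k-1}).$$
Thus $\|b\|^2/\lambda=O\{\theta^4n/(K\lambda)\}=O(\theta^3)$ and $\|M\|_F^2/\lambda^2=O(K\theta^4n/\lambda^2)=O(\theta^2)$.

Under the second prior, the additional term is
$$\frac1{2\rho}\Big\{\Big(\sum_k\rho_kx_k\Big)^2+\Big(\sum_k\rho_ky_k\Big)^2\Big\}.$$
Thus $b=0$ and $\|M\|_F\le\max_k\rho_k=o(\lambda)$.

By Lemma 2, both laws are within total variation $O(\theta)$ of $P$. The full data laws are therefore within $O(\theta)+o(1)$ of each other, with an absolute implied constant. Taking $\theta$ to be a small multiple of $\beta$ completes the proof of Theorem 1(c). ∎

### A.4 Proof of the Limit on Effect-Increasing Tests (Proposition 2)

Fix a small $\theta>0$, and let $t=\lfloor\theta n\rfloor$ and $h=n/2-t$. The *middle* units $i=1,\dots,2t$ have $Y_i(0)=i$ and $Y_i(1)=2t+1-i$. There are $h$ unaffected *low* units with distinct outcomes below 1, and $h$ unaffected *high* units with distinct outcomes above $2t$. This is a rearrangement with $\Gamma\to\theta^2$. The observed vector $Y$ depends only on the middle assignments.

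We construct a second completely randomized assignment $W'$, independent of $Y$, such that with high probability
$$\#\{i:W_i'=1,\ Y_i\le x\}\le\#\{i:W_i=1,\ Y_i\le x\}\quad\text{for all }x.\tag{5}$$

Draw the middle parts of $W$ and $W'$ independently. Let $a$ be the largest absolute difference between the two sides of (5), counting middle units only. Let $k$ be the number of values in $\{1,\dots,2t\}$ that are at most $x$. The treated and control counts at or below $x$ under $W$ each differ from $k/2$ by a centered partial sum of assignments. Given $Y$, the treated count under $W'$ differs from half their total by another such sum. By (1) and Doob's inequality, $\mathbb Ea=O(\sqrt t)$.

Given the middle parts, the numbers $X$ and $X'$ of treated low units are hypergeometric. Their means differ by at most $a/2$, and their variances are asymptotic to $h/8$ in probability. By the hypergeometric central limit theorem, the conditional laws of $X-a$ and $X'$ are at a Kolmogorov distance $\epsilon$ with $\mathbb E\epsilon=O(\sqrt\theta)+o(1)$. Couple them through their quantile functions, shifting the uniform variable for $X'$ down by $\epsilon$ modulo 1. Then $X'\le X-a$ except with conditional probability $\epsilon$.

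Choose the treated low units in both assignments as initial segments of one random ordering, and do the same for the high units. Given $Y$, the assignment $W'$ is then completely randomized. If $X'\le X-a$, then $W'$ treats a subset of the low units and a superset of the high units that $W$ treats. Together with the definition of $a$, this gives (5).

Under (5), the ordered treated outcomes are weakly larger under $W'$ and the ordered control outcomes are weakly smaller. So any symmetric effect-increasing statistic has $T(W',Y)\ge T(W,Y)$, and rejection at $(W,Y)$ implies rejection at $(W',Y)$. The latter has probability at most $\alpha$. The power is therefore at most $\alpha+O(\sqrt\theta)+o(1)$, uniformly over statistics. Take $\theta$ small and $\gamma=\theta^2/2$. ∎

### A.5 Proof of Exact Optimality (Theorem 2)

**Existence of scores.** Fix a unit and drop its index. The admissible pairs form a convex cone. Clipping both functions to $[0,1]$ preserves admissibility and does not increase $J$. By the parallelogram identity, a minimizing sequence with values in $[0,1]$ is Cauchy in $L^2(Q_0)\times L^2(Q_1)$. Pass to a subsequence that converges almost everywhere. Its pointwise upper limit is admissible and minimizes $J$ over the whole cone.

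**A coupling that preserves the score.** Let $(s_0,s_1)$ be optimal. Define $d\nu_0=s_0\,dQ_0$ and $d\nu_1=(1-s_1)\,dQ_1$. Differentiating $J$ in an admissible direction $(h_0,h_1)$ gives
$$\int h_1\,d\nu_1\le\int h_0\,d\nu_0.\tag{6}$$
Equality holds for $(1,1)$ and for $(s_0,s_1)$, since small moves of either sign in these directions remain admissible. In particular, $\nu_0$ and $\nu_1$ have equal mass.

We use Kantorovich duality for the lower semicontinuous cost $\mathbf 1_{\mathcal R^c}$ (Villani 2009, Theorems 4.1 and 5.10). The minimum of $\Lambda(\mathcal R^c)$ over couplings $\Lambda$ of $\nu_0,\nu_1$ is attained. It equals the supremum of $\int h_1d\nu_1-\int h_0d\nu_0$ over bounded continuous pairs with $h_1(y_1)-h_0(y_0)\le\mathbf 1_{\mathcal R^c}(y_0,y_1)$.

Such pairs are admissible, so by (6) some coupling $\Lambda$ is supported on $\mathcal R$. If the masses are zero, take $\Lambda=0$. Equality in (6) at $(s_0,s_1)$ forces $s_0(y_0)=s_1(y_1)$ for $\Lambda$-almost every pair. Call this common value $s$. Then $\Lambda(s=0)=\nu_0(s_0=0)=0$ and $\Lambda(s=1)=\nu_1(s_1=1)=0$. Consequently $Q_1(s_1=0)=0$ and $Q_0(s_0=1)=0$.

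**The least favorable prior.** Let $P$ be the sum of $\Lambda/\{2s(1-s)\}$ and the image of
$$\tfrac12Q_1|_{\{s_1=1\}}+\tfrac12Q_0|_{\{s_0=0\}}$$
under $y\mapsto(y,y)$. Then $P$ is supported on $\mathcal R$. Since $0\le s_1(y)\le s_0(y)\le1$, the two scores also agree on the added parts. By construction, the marginals $P_0,P_1$ of $P$ satisfy
$$dQ_1=2s_1\,dP_1,\qquad dQ_0=2(1-s_0)\,dP_0.\tag{7}$$
The total mass of $P$ is thus $\int s\,dP+\int(1-s)\,dP=1$.

**Validity.** This step is CDM's argument. Under a null schedule, the potential scores $S_i(w)=s_{iw}(Y_i(w))$ satisfy $S_i(1)\le S_i(0)$. For an assignment $w$, let $S(w)$ be the scores it would reveal. Then $T(w,S)\ge T(w,S(w))$ for all $w$, with equality at $w=W$. So $p$ is at least the randomized $p$-value computed from the true distribution of $T(W,S(W))$, which is uniform.

**Optimality.** Draw the units independently from their least favorable priors, and write $\mathbb E_P$ for the resulting expectation. Almost surely the schedule satisfies the null, and $S$ is determined by the schedule alone. By (7), the likelihood ratio of the data under the alternative is $2^nT(W,S)$.

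Let $\varphi^*$ be our test, and let $q(S)\ge0$ be the $1-\alpha$ quantile of $T(W^*,S)$. Then $\varphi^*=1$ when $T>q(S)$, and $\varphi^*=0$ when $T<q(S)$. Given the schedule, $\varphi^*$ rejects with probability exactly $\alpha$, while any valid test $\varphi$ rejects with probability at most $\alpha$. The power of $\varphi^*$ minus that of $\varphi$ is therefore
$$2^n\,\mathbb E_P\{(\varphi^*-\varphi)\,T(W,S)\}\ \ge\ 2^n\,\mathbb E_P\{(\varphi^*-\varphi)\,q(S)\}\ \ge\ 0.\qquad∎$$
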